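# A Horizon-Free VC Bound for General Inventory Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many demand trajectories are needed to compete with the best policy in a class, when demand is arbitrarily correlated over $T$ periods? Xie, Ma and Xin showed that the answer does not grow with $T$ for non-stationary base-stock policies without fixed costs. We prove a bound for general policy classes. If each period has its own discrete decision rule, drawn from any family of dimension $V$, then $N$ trajectories give estimation error $\tilde O(\sqrt{\tau V/N})$. Here $\tau$ is the average time that demand takes to sell a full stock. The bound covers contexts, fixed costs, lead times, lost sales and multiple suppliers. For perishable goods, $\tau$ can be replaced by the lifetime.

We also obtain $\tilde O(\sqrt{\tau/N})$ for non-stationary $(s,S)$ policies with real parameters. Both rates are minimax optimal up to logarithms. Our learner returns a policy outside the class, and this is necessary: even when $\tau\le2$, every method that returns a non-stationary $(s,S)$ policy needs $\Omega(T)$ trajectories.

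## 1. Introduction

A common way to learn an inventory policy is to fix a policy class, simulate its members on historical demand, and keep the cheapest. This is Empirical Risk Minimization (ERM). It needs no demand model, so it tolerates any dependence across time. Its weakness is that a non-stationary policy has parameters for every period, so standard bounds ask for a number of trajectories proportional to the horizon.

Xie, Ma and Xin (2024), henceforth XMX, found a striking exception. For non-stationary base-stock levels in a backlog model without fixed costs, ERM has error $O(\sqrt{1/N})$ at every horizon. Their proof rests on an explicit formula for the inventory level under such policies. They single out fixed costs and contexts as settings that it does not reach.

This paper determines how far horizon-free learning extends. The setting is as follows:

- a trajectory $\xi$ records demands and contexts over $T$ periods;
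- we observe $N$ IID trajectories from an unknown distribution $\mathcal D$, with no independence, stationarity or mixing within a trajectory;
- the benchmark class is $\Pi=\mathcal F^1\times\cdots\times\mathcal F^T$, where $\mathcal F^t$ is a family of decision rules for period $t$;
- the Estimation Error (EE) is the expected per-period cost of the learned policy minus that of the best member of $\Pi$.

We depart from XMX by allowing the learned policy to lie outside $\Pi$. Such a learner is called *improper*.

### 1.1 Theoretical Results—Horizon-free Estimation Error for General Classes

Let $\tau\in[1,T]$ bound the average number of periods that demand needs to exhaust a full stock. We call it the *sell-through time*. Treating costs, stock limits and the lead time as constants, we prove the following.

1. **General classes.** If each $\mathcal F^t$ has discrete actions and dimension at most $V$, then EE is $\tilde O(\sqrt{\tau V/N})$ (Theorem 1 and Corollary 1). This is the one-period VC bound multiplied by $\sqrt\tau$.
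2. **$(s^t,S^t)$ policies.** With real parameters and fixed costs, EE is $O(\log N\sqrt{\tau/N})$ (Theorem 2).
3. **Optimality.** No learner improves either rate by more than logarithmic factors (Theorem 3).
4. **Proper learners.** Every learner that returns an $(s^t,S^t)$ policy has worst-case EE at least $c\min\{1,\sqrt{T/N}\}-5/T$, even when $\tau\le2$ (Theorem 4).

The horizon cancels for the following reason. Specifying a member of $\Pi$ on the sample takes about $TV$ bits. ERM treats each trajectory as one observation, so it needs $N\gg TV$. A controller that can change its choice during a trajectory can use all $NT$ periods, however correlated they are. Each change costs about $\tau$ periods, because unwanted stock must be sold.

The main obstacle is that useful classes are infinite and discontinuous. Two policies that agree on the whole sample can place one different order on a new trajectory and then remain apart forever. We therefore replace each candidate policy by a randomized predictor of its next action. We charge the predictor only along the benchmark's own path, so its mistakes do not compound.

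### 1.2 Practical Insights

A long planning horizon does not by itself call for more data. Slow selling does. In our hardest instances, demand pauses without warning and the stock on hand is held for a long time.

The base-stock bound of XMX contains no $\tau$, and our results do not replace it. They show that it is exceptional. Once the base-stock level may depend on whether the last period had any demand, every learner pays the factor $\sqrt\tau$ (Corollary 3).

Finally, forcing the learned policy to have $(s^t,S^t)$ form can multiply the data requirement by about $T$. It can be far cheaper to simulate many candidates during deployment and occasionally move between them.

## 2. Literature Review

### 2.1 Comparison with Existing Theoretical Results

For independent demands, Levi, Roundy and Shmoys (2007) and Cheung and Simchi-Levi (2019) give sample bounds polynomial in $T$. Qin, Simchi-Levi and Zhu (2026) prove that the base-stock rate of XMX is optimal under independence.

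For correlated demands, Madeka et al. (2022) give a uniform bound for finite classes. Hao, Xu and Hu (2026) evaluate stationary $(s,S)$ policies from one trajectory of a uniformly mixing Markov process. For classes with period-specific rules, other than base-stock levels, the generic uniform convergence bound grows as $\sqrt T$.

**Table 1. Estimation error under arbitrary correlation**

| Benchmark class | ERM | This paper |
|---|---|---|
| Discrete rules of dimension $V$ | $\tilde O(\sqrt{TV/N})$, generic bound | $\tilde\Theta(\sqrt{\tau V/N})$ |
| $(s^t,S^t)$ | $\tilde O(\sqrt{T/N})$, generic bound | $\tilde\Theta(\sqrt{\tau/N})$ |
| Stationary $(s,S)$ | $O(\sqrt{\log T/N})$, XMX | $\tilde O(\sqrt{\tau/(NT)}+1/N)$ |

### 2.2 Further Related Work

**Online control.** Competing with finitely many policies by simulating them is an established idea (Abbasi-Yadkori et al. 2013). The closest version is the counterfactual tracking of Xu (2026), which also charges a recovery cost and allows priors on policies. Conditions on how fast stock sells out are central to online inventory optimization (Hihat et al. 2023, Ichikawa et al. 2026, Pineci and Xu 2026).

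For finite $\mathcal F^t$, a bound like Theorem 1 also follows by running a low-switching online algorithm through the concatenated trajectories. That route does not extend to VC classes, since even thresholds are not learnable online. Our contributions are the bounds for infinite classes whose inputs depend on past decisions, the matching lower bound, and the separation from proper learning.

**Learning theory.** We use several known tools:

- the low-switching sampler of Geulen, Vöcking and Winkler (2010);
- the progressive mixture rule (Yang 2000, Catoni 2004);
- enumeration of the labelings of a sample (Hopkins et al. 2022), which Voitovych et al. (2026) apply to dependent processes;
- leave-one-out prediction under logarithmic loss (Fogel and Feder 2025).

Foster, Block and Misra (2024) use logarithmic loss to control compounding errors in imitation learning. There the expert's actions are observed, whereas here they are not.

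## 3. Model and Preliminaries

A trajectory is $\xi=(\xi^0,\dots,\xi^T)$ and is unaffected by decisions. The entry $\xi^0$ is known at the start. The entry $\xi^t$ is revealed at the end of period $t$ and contains the uncensored demand $d^t\in[0,U]$ and any context $x^{t+1}$ for the next period. Write $d[j,t]=d^j+\dots+d^t$, with empty sums equal to zero.

In period $t$ the controller sees the input
$$z^t=(\xi^0,\dots,\xi^{t-1},a^1,\dots,a^{t-1})$$
and picks an action $a^t\in\mathcal A$. It pays $\ell^t(a,\xi)\in[0,B]$, a known function of $a^1,\dots,a^t$ and $\xi^0,\dots,\xi^t$. Let $\ell(a,\xi)=\frac1T\sum_t\ell^t(a,\xi)$.

We assume the usual measurability conditions. The symbols $c,C$ denote absolute positive constants.

### 3.1 Estimation Error

The risk $R(\pi)$ of a possibly randomized policy is its expected value of $\ell$ under $\xi\sim\mathcal D$. A policy $(f^1,\dots,f^T)\in\Pi$ plays $a^t=f^t(z^t)$. A learner maps the $N$ samples to a policy $\hat\pi$, and
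$$\mathrm{EE}\triangleq\mathbb E\,R(\hat\pi)-\inf_{\pi\in\Pi}R(\pi).$$
The learner is *proper* if $\hat\pi\in\Pi$ always.

### 3.2 Inventory Systems

**Backlog system.** This is the model of XMX, except that we average over all $T$ periods, including the first $L$. Fix a lead time $L$, costs $h,b\in[0,1]$ and $K\ge0$, and limits $\underline H\le0<H$. Put $W=H-\underline H$.

An action is an order-up-to level in $[\underline H,H]$. The inventory position starts at $I^1\le\underline H$ and evolves by
$$Y^t=\max\{I^t,a^t\},\qquad I^{t+1}=Y^t-d^t.$$
The loss is zero for $t\le L$. For $t>L$, with $j=t-L$,
$$\ell^t=h\,(Y^j-d[j,t])^++b\,(d[j,t]-Y^j)^++K\,\mathbb I\{Y^j>I^j\}.$$
We take $B=W+(L+1)U+K$.

An $(s^t,S^t)$ policy has real parameters $\underline H\le s^t<S^t\le H$. It plays $S^t$ if $I^t\le s^t$. Otherwise it plays $\underline H$, which orders nothing. The case $s^t=S^t>\underline H$ is a pathwise limit of these policies, so allowing it would not change the benchmark.

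**Lost-sales system.** There are finitely many suppliers, with fixed lead times at most $L$. An action is a vector of order quantities from a set containing $0$, which may encode capacities or batch sizes. The system starts empty. An order is cancelled if it would raise the stock on hand and in transit above $W$.

Units are sold oldest first and perish after $m\le\infty$ periods on hand. The loss is an arbitrary nonnegative function of the executed order, plus linear holding and outdating costs, plus $b$ per lost sale. We take $B$ to bound both this loss and $bW$.

### 3.3 Sell-Through Time and Recovery Time

Define
$$\tau^t\triangleq\min\{k\ge1:\ d[t,t+k-1]\ge W\ \text{ or }\ t+k-1=T\},\qquad \tau(\mathcal D)\triangleq\frac1T\sum_{t=1}^T\mathbb E\,\tau^t,$$
with $\tau^t=0$ for $t>T$. For example, if every demand has conditional mean at least $\mu$ given the past, optional stopping gives $\tau(\mathcal D)\le(W+U)/\mu$.

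Theorem 1 uses only one property of the system. A *reference stream* is a sequence $\alpha_1,\dots,\alpha_T$ of hypothetical action histories, with $\alpha_t\in\mathcal A^t$. Period $u\ge2$ is a *switch* if $\alpha_u$ does not extend $\alpha_{u-1}$. A *tracker* chooses the real action $a^t$ from $\alpha_1,\dots,\alpha_t$ and $\xi^0,\dots,\xi^{t-1}$.

**Definition 1 (Recovery time).** The recovery time is at most $\kappa$ if there are a known tracker and functions $\kappa^u(\xi)\ge0$, with $\frac1T\sum_u\mathbb E\,\kappa^u\le\kappa$, such that for every stream and every $\xi$,
$$\sum_t\ell^t(a,\xi)\le\sum_t\ell^t(\alpha_t,\xi)+B\sum_{u\text{ a switch}}\kappa^u(\xi).$$

**Proposition 1 (Proved in Section EC.1).** *The recovery time is at most $L+\tau(\mathcal D)$ in the backlog system, and at most $L+1+\min\{m,\tau(\mathcal D)\}$ in the lost-sales system.*

### 3.4 Growth Function and Pseudo-Dimension

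The growth function of a family $\mathcal F$ is
$$\Gamma_{\mathcal F}(n)\triangleq\sup_{z_1,\dots,z_n}\big|\{(f(z_1),\dots,f(z_n)):f\in\mathcal F\}\big|.$$
The Pseudo-dimension of a real-valued family is the VC-dimension of the sets $\{(z,\omega):f(z)>\omega\}$. If it is at most $V$ and the rules take values in a set of $M$ levels, Sauer's lemma gives
$$\Gamma_{\mathcal F}(n)\le(nM+1)^V.\tag{1}$$
A family *$\gamma$-shatters* $x_1,\dots,x_V$ if there are witnesses $\omega_k$ such that, for every $\sigma\in\{\pm1\}^V$, some member satisfies $\sigma_k(f(x_k)-\omega_k)\ge\gamma$ for all $k$.

## 4. Theoretical Results

Sections 4.1 and 4.2 give upper bounds, and Sections 4.3 and 4.4 give lower bounds. The learners use a known bound on $\kappa$ or $\tau$, but only to set one parameter $\eta$.

### 4.1 General Policy Classes: Upper Bound

**Theorem 1.** *Consider any system with recovery time at most $\kappa$, and any class $\Pi=\mathcal F^1\times\cdots\times\mathcal F^T$. Let $\mathcal H_N\triangleq\frac1T\sum_t\log\Gamma_{\mathcal F^t}(N)$. There is a learner with*
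$$\mathrm{EE}\le4B\sqrt{\frac{(\kappa+1)\,\mathcal H_N}{N}}.$$

We give the full proof here. Call a randomized policy a *proposal* if it has finitely many possible actions at each input. For $\alpha\in\mathcal A^t$, let $q(\alpha\mid\xi)$ be the probability that proposal $q$ begins with the actions $\alpha$. This depends only on $\xi^0,\dots,\xi^{t-1}$. A finite mixture of proposals is a proposal. For $\eta>0$, put
$$G_q(\xi)\triangleq\sum_{\alpha\in\mathcal A^T}q(\alpha\mid\xi)\,e^{-\eta T\ell(\alpha,\xi)/B}.$$

The first lemma turns a proposal into a controller that does well whenever the proposal gives even a small probability to a good action sequence.

**Lemma 1.** *For every proposal $q$ there is a randomized policy $\pi_q$ with*
$$R(\pi_q)\le-\frac{B}{\eta T}\,\mathbb E\log G_q(\xi)+\eta B(\kappa+1).$$

*Proof.* Fix $\xi$. For $\alpha\in\mathcal A^t$ define
$$w_t(\alpha)=q(\alpha\mid\xi)\exp\Big(-\frac\eta B\sum_{u<t}\ell^u(\alpha,\xi)\Big),\qquad Z_t=\sum_\alpha w_t(\alpha),\qquad p_t=\frac{w_t}{Z_t}.$$
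These are known at the start of period $t$. We have $Z_1=1$, and we set $Z_{T+1}=G_q(\xi)$. Then
$$Z_{t+1}/Z_t=\mathbb E_{\alpha\sim p_t}\,e^{-\eta\ell^t(\alpha,\xi)/B}.$$
Hoeffding's lemma, summed over $t$, gives
$$\sum_t\mathbb E_{\alpha\sim p_t}\ell^t(\alpha,\xi)\le-\frac B\eta\log G_q(\xi)+\frac{\eta BT}8.\tag{2}$$

Generate a reference stream as follows. Draw $\alpha_1\sim p_1$. After period $t$, with probability $e^{-\eta\ell^t(\alpha_t,\xi)/B}$, extend $\alpha_t$ by one action drawn from $q$ conditionally on $\alpha_t$. Otherwise draw $\alpha_{t+1}$ afresh from $p_{t+1}$. If $\alpha_t\sim p_t$, then
$$\mathbb P(\alpha_{t+1}=\alpha)=\frac{w_{t+1}(\alpha)}{Z_t}+\Big(1-\frac{Z_{t+1}}{Z_t}\Big)p_{t+1}(\alpha)=p_{t+1}(\alpha).$$
Thus $\alpha_t\sim p_t$ for all $t$. Each period is a switch with probability at most $1-e^{-\eta}\le\eta$.

Let $\pi_q$ feed this stream to the tracker. Combine Definition 1 with (2), average over $\xi$, and divide by $T$. ∎

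Because $G_q$ is linear in $q$, choosing among proposals is a logarithmic-loss problem. Its cost is multiplied by $B/(\eta T)$, and this is what removes the horizon.

**Proposition 2.** *Given a finite set $\mathcal Q$ of proposals and $n$ IID trajectories, one can construct $\hat\pi$ with the following property. For every $q\in\mathcal Q$ and every map $\xi\mapsto a(\xi)\in\mathcal A^T$,*
$$\mathbb ER(\hat\pi)\le\mathbb E\,\ell(a(\xi),\xi)+\frac B{\eta T}\left[\mathbb E\log\frac1{q(a(\xi)\mid\xi)}+\frac{\log|\mathcal Q|}{n+1}\right]+\eta B(\kappa+1).$$

*Proof.* For $k=0,\dots,n$, let $q_k$ be the mixture with weights proportional to $\prod_{i\le k}G_q(\xi_i)$. Output $\pi_{q_k}$ for a uniformly random $k$. With an independent trajectory $\xi_{n+1}$, telescoping gives
$$\prod_{k=0}^nG_{q_k}(\xi_{k+1})=\frac1{|\mathcal Q|}\sum_{q'\in\mathcal Q}\prod_{i=1}^{n+1}G_{q'}(\xi_i)\ge\frac1{|\mathcal Q|}\prod_{i=1}^{n+1}G_q(\xi_i).$$
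Since $q_k$ is independent of $\xi_{k+1}$,
$$-\frac1{n+1}\sum_{k=0}^n\mathbb E\log G_{q_k}(\xi)\le-\mathbb E\log G_q(\xi)+\frac{\log|\mathcal Q|}{n+1}.$$
Bound $G_q(\xi)$ below by its term $\alpha=a(\xi)$, and apply Lemma 1. ∎

To build $\mathcal Q$, we need a predictor for a single period. The next lemma is a growth-function form of the leave-one-out bound of Fogel and Feder (2025).

**Lemma 2.** *Suppose $\Gamma_{\mathcal F}(n+1)<\infty$. There is a map from $n$ pairs $(z_i,f(z_i))$ and a further input $z$ to a finitely supported distribution $\rho(\cdot\mid z)$ such that, for all $f\in\mathcal F$ and all IID $z_1,\dots,z_{n+1}$,*
$$\mathbb E\log\frac1{\rho(f(z_{n+1})\mid z_{n+1})}\le\frac{\log\Gamma_{\mathcal F}(n+1)}{n+1}.$$

*Proof.* Let $P\subseteq\mathcal A^{n+1}$ be the set of patterns of $\mathcal F$ on the $n+1$ inputs. We claim there are conditional distributions $\rho_i(\cdot\mid v_{-i})$ with
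$$\sum_{i=1}^{n+1}\log\frac1{\rho_i(v_i\mid v_{-i})}\le\log|P|\qquad\text{for all }v\in P.\tag{3}$$
The left side is convex in $\rho$. For a random $v\in P$, the infimum over $\rho$ of its expectation is $\sum_i\mathrm{Ent}(v_i\mid v_{-i})$, where $\mathrm{Ent}$ is Shannon entropy. This is at most
$$\sum_i\mathrm{Ent}(v_i\mid v_1,\dots,v_{i-1})=\mathrm{Ent}(v)\le\log|P|.$$
Apply the minimax theorem to the $\rho$ that are positive on $P$, and take a limit point. This proves (3).

By convexity, we may average the solutions over permutations of the coordinates, so that the choice of $\rho$ commutes with reordering the inputs. Predict with $\rho_{n+1}$. By exchangeability, all $n+1$ terms in (3) have the same expectation. ∎

**Proof of Theorem 1.** We may assume $0<\mathcal H_N<\infty$. Let $n=\lfloor N/2\rfloor$, so that $N/2\le n+1\le N$.

Running a policy of $\Pi$ on the first $n$ trajectories gives an $n\times T$ table of actions. The first $t-1$ columns determine the inputs $z_1^t,\dots,z_n^t$. Given those columns, column $t$ has at most $\Gamma_{\mathcal F^t}(N)$ possible values. Hence there are at most $e^{T\mathcal H_N}$ tables.

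For each table, form the proposal that in period $t$ samples from the predictor of Lemma 2, trained on that table's period-$t$ inputs and actions. Let $\mathcal Q$ be the set of these proposals.

Fix $\pi\in\Pi$. Let $q$ be the proposal of its table, and let $a(\xi)$ be its actions on a fresh trajectory. For each $t$, the inputs that $\pi$ meets on the $n+1$ trajectories are IID, because each is the same function of its own trajectory. Summing Lemma 2 over $t$ gives
$$\mathbb E\log\frac1{q(a(\xi)\mid\xi)}\le\frac{T\mathcal H_N}{n+1}.$$
Condition on the first $n$ trajectories, apply Proposition 2 with the next $n$, and take expectations:
$$\mathbb ER(\hat\pi)\le R(\pi)+\frac{4B\mathcal H_N}{\eta N}+\eta B(\kappa+1).$$
The learner does not depend on $\pi$. Choose $\eta=2\sqrt{\mathcal H_N/(N(\kappa+1))}$. ∎

**Corollary 1.** *Suppose $\tau(\mathcal D)\le\tau$ and each $\mathcal F^t$ has Pseudo-dimension at most $V\ge1$.*

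*(a) In either inventory system, if the rules take scalar values in a set of $M$ levels, some learner has*
$$\mathrm{EE}\le CB\sqrt{\frac{(L+\tau)\,V\log(NM+1)}{N}}.$$
*In the lost-sales system, $\tau$ may be replaced by $m$, with no condition on $\mathcal D$.*

*(b) In the backlog system with $K=0$, the same bound holds with $M=N+1$ for real-valued rules that depend only on past demands and contexts.*

*Proof.* Part (a) combines Theorem 1, Proposition 1 and (1). For (b), round every rule up to a grid of spacing $W/N$. This does not increase the Pseudo-dimension. By induction it changes every $Y^t$, and hence the loss, by at most $W/N$. ∎

For example, part (a) covers neural networks that have separate weights in every period, read the inventory state and contexts, and output integer orders.

### 4.2 The Class of $(s^t,S^t)$ Policies: Upper Bound

These are the policies that Scarf (1960) proved optimal under fixed costs and independent demands. With real parameters their growth function is infinite. Rounding the parameters does not help, because XMX show that every fixed grid can lose a constant, even for stationary policies.

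**Theorem 2 (Proved in Section EC.3).** *In the backlog system with $\tau(\mathcal D)\le\tau$ and $N\ge6$, there is a learner whose error against all $(s^t,S^t)$ policies satisfies*
$$\mathrm{EE}\le CB\log N\,\sqrt{\frac{L+\tau}{N}}.$$

After an order in period $j$, the next order comes at the first $t$ with $d[j,t-1]\ge S^j-s^t$. There are quadratically many such thresholds, but they are differences of only $2T$ numbers. Moreover, the comparisons that cause errors on one trajectory can be chosen to form a matching. The following lemma uses both facts. Here $\nu$ denotes the size of a largest matching in a set of edges.

**Lemma 3 (Proved in Section EC.2).** *Fix a simple graph on $r\ge2$ vertices with oriented edge set $E$. Let $w_1,\dots,w_{2n},w$ be IID vectors in $\mathbb R^E$. From $w_1,\dots,w_{2n}$ one can list at most $e^{Cr\log(nr)}$ predictors $\phi=(\phi_e:\mathbb R\to\{0,1\})_{e\in E}$ with the following property. For each $\theta\in\mathbb R^r$, some listed $\phi$, chosen without seeing $w$, satisfies*
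$$\mathbb E\,\nu\Big(\big\{e=(u,v):\ \phi_e(w(e))\ne\mathbb I\{w(e)\ge\theta_u-\theta_v\}\big\}\Big)\le\frac{3r\log_2r}{n+1}.$$

The proof describes $\theta$ through a minimum spanning forest of the training comparisons that come closest to equality.

For stationary policies, a long horizon becomes an advantage, even under arbitrary correlation.

**Corollary 2 (Proved in Section EC.4).** *Under the conditions of Theorem 2, there is a learner whose error against stationary $(s,S)$ policies satisfies*
$$\mathrm{EE}\le CB\left(\sqrt{\frac{(L+\tau)\log(NT)}{NT}}+\frac1N\right).$$

### 4.3 General Policy Classes: Lower Bound

In this subsection, consider the backlog system with $L=K=0$, $h=b=H=1$, $\underline H=I^1=-1$ and $U=2$. Let $\tau$ be an integer with $4\le\tau\le T/2$.

**Theorem 3 (Proved in Section EC.5).** *Let $\mathcal F$ map contexts to order-up-to levels in $[0,1]$, and let $\Pi=\mathcal F\times\cdots\times\mathcal F$. Suppose that, for some context $x_0$, the rules with $f(x_0)=0$ $\gamma$-shatter $V\ge1$ contexts. Then for every learner there is a distribution with $\tau(\mathcal D)\le\tau$ and*
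$$\mathrm{EE}\ge\frac\gamma{96}\min\Big\{1,\ \gamma\sqrt{\tau V/N}\Big\}.$$
*The same bound holds for $(s^t,S^t)$ policies without contexts, with $\gamma=1/2$ and $V=1$.*

In the construction, demand pauses with probability of order $1/\tau$, and a pause lasts about $\tau$ periods. Whether to stock depends on that small probability, and estimating it to relative accuracy $\epsilon$ takes about $\tau/\epsilon^2$ observations. Rare transitions play a similar role in the lower bounds of Azar, Munos and Kappen (2013) and, for cost estimation, of Qin et al. (2026).

For rules that decide only whether to stock, we obtain a dichotomy.

**Corollary 3.** *Let $\mathcal F$ be a family of $\{0,1\}$-valued context rules that contains the zero rule and has finite VC-dimension $V$. Consider the minimax EE over distributions with $\tau(\mathcal D)\le\tau$.*

*(a) If every rule is constant, it is $O(\sqrt{1/N})$.*

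*(b) Otherwise it lies between $c\min\{1,\sqrt{\tau V/N}\}$ and $C\sqrt{\tau V\log(N+1)/N}$.*

*Proof.* In (a), $\Pi$ is a subclass of the non-stationary base-stock policies. Corollary 4 of XMX bounds their expected uniform generalization error by $C(L+1)U/\sqrt N$, so ERM attains the rate.

The upper bound in (b) is Corollary 1. For the lower bound with $V\ge2$, let $x_0$ be one point of a shattered set of size $V$, and apply Theorem 3 to the other $V-1$ points. If $V=1$, use the zero rule and a rule with $f(x_0)=0$ and $f(x_1)=1$. ∎

### 4.4 The Class of $(s^t,S^t)$ Policies: Lower Bound for Proper Learners

**Theorem 4 (Proved in Section EC.6).** *Consider the backlog system with $L=0$, $h=b=1$, $K=U=4$, $H=5$ and $\underline H=I^1=0$. Let $T$ be a multiple of 4. For every possibly randomized learner that returns an $(s^t,S^t)$ policy, there is a distribution on $\{3,4\}^T$, hence with $\tau(\mathcal D)\le2$, such that*
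$$\mathrm{EE}\ge\frac1{128}\min\Big\{1,\sqrt{T/N}\Big\}-\frac5T.$$

An $(s^t,S^t)$ policy can store one bit indefinitely, by ordering in odd or in even periods. It can set this bit separately for $T/4$ types of trajectory, and a proper learner must get these bits right from the sample. On the same distributions, Theorem 2 gives error $O(\log N/\sqrt N)$.

**Remark 1.** Our results concern sample complexity. The learners in Theorems 1 and 2 enumerate exponentially many proposals, and we do not claim an efficient implementation. They need uncensored demand in training and in deployment. We also do not claim that the dependence on $B$ or $L$ is optimal.

---

# Electronic Companion: Missing Proofs

### EC.1 Proof of Proposition 1

**Backlog.** Let $\tilde I^t$ and $\tilde Y^t$ be the period-$t$ positions before and after ordering under the history $\alpha_t$. The tracker plays $a^t=\tilde Y^t$. Before the first switch, the two systems coincide.

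If $t\ge2$ is not a switch, then $\tilde Y^t\ge\tilde I^t=\tilde Y^{t-1}-d^{t-1}$. So if $u$ is the last switch up to period $t$, induction gives
$$Y^t=\max\{I^u-d[u,t-1],\ \tilde Y^t\}.$$
Since $I^u\le H$ and $\tilde Y^t\ge\underline H$, we have $Y^t=\tilde Y^t$ once $t\ge u+\tau^u$. In a period that is not a switch, $I^t\ge\tilde I^t$, so the real system orders only if the reference does.

Consider a period $t>L$ outside all windows $[u,\,u+L+\tau^u-1]$, where $u$ ranges over switches. There is no switch in $[t-L,t]$, and $Y^{t-L}=\tilde Y^{t-L}$. Hence $\ell^t(a,\xi)\le\ell^t(\alpha_t,\xi)$. A period inside a window costs at most $B$. Take $\kappa^u=L+\tau^u$.

**Lost sales.** Before the first switch, copy the reference. After a switch at $u$, order nothing until the real system has no stock on hand or in transit. Then copy the reference's executed orders until the next switch.

All earlier orders arrive before period $u+L$. The waiting phase therefore lasts at most $L+\min\{m,\tau^{u+L}\}$ periods.

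During the copying phase, the real system holds no more than the reference in each age class and pipeline slot. This is true initially. It is preserved because the stock of age class $j$ left after demand $d$ is
$$\Big(y_j-\big(d-\textstyle\sum_{k\text{ older than }j}y_k\big)^+\Big)^+,$$
which is nondecreasing in the stock vector $y$. Thus copied orders are never cancelled, ordering costs agree, and holding and outdating costs are no larger.

The reference's excess of total stock starts at most $W$ and stays nonnegative. In each period it falls by at least the real system's extra lost sales. Those lost sales therefore cost at most $bW\le B$ in total. Take $\kappa^u=L+\min\{m,\tau^{u+L}\}+1$. ∎

### EC.2 Proof of Lemma 3

For $e=(u,v)$, put $g_e(w)=w(e)-(\theta_u-\theta_v)$. The label to be predicted is $\mathbb I\{g_e(w)\ge0\}$.

**Step 1: A forest.** Make a copy $(e,i)$ of each edge for each $i\le n$, with weight $|g_e(w_i)|$. Kruskal's algorithm selects copies $(e_1,i_1),\dots,(e_p,i_p)$, with $p<r$ and weights $\lambda_1\le\dots\le\lambda_p$.

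Copy $k$ merges two components. Let $c_k$ be the size of the smaller one. A vertex's component at least doubles whenever it is on the smaller side, so
$$\sum_kc_k\le r\log_2r.\tag{EC.1}$$
Let $k(e)$ be the step at which the endpoints of $e$ become connected. The edges with $k(e)=k$ have matching number at most $c_k$.

Summing along the forest path between the endpoints of $e$ gives
$$g_e(w)=w(e)-\beta_e+\sum_{l\text{ on the path}}\pm\lambda_l,$$
where every $l\le k(e)$. Here $\beta_e$ is a signed sum of the observed numbers $w_{i_l}(e_l)$. All signs are determined by the forest and the signs of the $g_{e_l}(w_{i_l})$.

Round each ratio $\lambda_l/\lambda_{l+1}\in[0,1]$ down to a multiple of $r^{-2}$, reading $0/0$ as $0$. Each $\lambda_l$ on the path is $\lambda_{k(e)}$ times a product of fewer than $r$ ratios. The rounded ratios therefore determine a number $\chi_e$ with
$$\big|g_e(w)-\big(w(e)-\beta_e+\chi_e\lambda_{k(e)}\big)\big|\le\frac{(r-1)^2}{r^2}\,\lambda_{k(e)}.$$
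Consequently,
$$|g_e(w)|\ge\lambda_{k(e)}\ \Longrightarrow\ \mathbb I\{w(e)-\beta_e+\chi_e\lambda_{k(e)}\ge0\}=\mathbb I\{g_e(w)\ge0\}.\tag{EC.2}$$

**Step 2: The list.** Our predictors have the form
$$\phi_e(y)=\mathbb I\{y-\beta_e+\chi_e\hat\lambda_{k(e)}\ge0\}.$$
Each output is monotone in $\hat\lambda_{k(e)}$. As $\hat\lambda_k$ ranges over $\mathbb R$, the edges with $k(e)=k$ thus produce at most $nr^2+1$ output patterns on $w_{n+1},\dots,w_{2n}$. Fix one representative value for each pattern.

List all choices of an ordered spanning forest of copies, signs, rounded ratios and representatives. This list does not depend on $\theta$, and its size is at most
$$\big(nr^2\cdot2\cdot(r^2+1)\cdot(nr^2+1)\big)^r\le e^{Cr\log(nr)}.$$
For the given $\theta$, take the forest, signs and ratios from Step 1. Let $\hat\lambda_k$ represent the pattern of $\lambda_k$.

**Step 3: Errors caused by $\hat\lambda_k$.** For a vector $w'$, let $J_k(w')$ be the set of values that give the same outputs on $w'$ as $\lambda_k$, on all edges with $k(e)=k$. It is an interval containing $\lambda_k$.

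Given $w_1,\dots,w_n$, the intervals of $w_{n+1},\dots,w_{2n},w$ are IID. Among intervals with a common point, at most two fail to contain the intersection of the others, one on each side. Hence
$$\mathbb P\big(\hat\lambda_k\notin J_k(w)\mid w_1,\dots,w_n\big)\le\frac2{n+1}.$$
By (EC.1), the edges with $\hat\lambda_{k(e)}\notin J_{k(e)}(w)$ have expected matching number at most $2r\log_2r/(n+1)$.

**Step 4: The remaining errors.** By (EC.2), every other mispredicted edge has $|g_e(w)|<\lambda_{k(e)}$. Put $w_0=w$, add copies $(e,0)$ of weight $|g_e(w_0)|$, and give copy $(e,i)$ the color $i$.

Call a copy *critical* if its endpoints are not connected by copies of other colors whose weights are at most its own. By Kruskal's algorithm, $(e,0)$ is critical exactly when $|g_e(w)|<\lambda_{k(e)}$.

Choose a largest matching of critical copies in each color $0,\dots,n$, and let $G$ be their union. We claim that any set $X$ of $x\ge1$ vertices spans at most $x\log_2x$ edges of $G$. The cut argument below is of the kind used for fault-tolerant connectivity certificates (Parter and Tzalik 2025).

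If $X$ spans an edge, take a heaviest one, say of color $i$. It is critical, so deleting color $i$ disconnects its endpoints within $G[X]$. Thus $X$ splits into parts of sizes $1\le x_1\le x_2$ with all crossing edges of color $i$. These edges form a matching, so there are at most $x_1$ of them. By induction, $X$ spans at most
$$x_1\log_2x_1+x_2\log_2x_2+x_1\le x\log_2x$$
edges.

The $n+1$ colors are exchangeable. The matching of color $0$ therefore has expected size at most $r\log_2r/(n+1)$. Adding the bound from Step 3 proves the lemma. ∎

### EC.3 Proof of Theorem 2

Let $n=\lfloor N/3\rfloor$ and fix an $(s^t,S^t)$ policy $\pi$.

**The target actions.** Round each $S^t$ up to $\hat S^t$ on the grid of spacing $\delta=W/n$ in $[\underline H,H]$. Let $a(\xi)$ play $\hat S^t$ in the periods when $\pi$ orders, and $\underline H$ otherwise.

By induction, its position after ordering exceeds that of $\pi$ by an amount in $[0,\delta]$. It orders only when $\pi$ does, since in other periods $\pi$ has position above $\underline H$. Hence
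$$\mathbb E\,\ell(a(\xi),\xi)\le R(\pi)+\delta.\tag{EC.3}$$

**The proposals.** Split the horizon into consecutive blocks of $n$ periods, the last possibly shorter. For a block $\mathcal B$, form a graph with $2|\mathcal B|$ vertices, one for each parameter $S^j$ and $s^t$ of the block. Join $S^j$ to $s^t$ whenever $j<t$, and set $w(j,t)=d[j,t-1]$. Apply Lemma 3 with the first $2n$ trajectories.

A proposal is specified by a grid level for each period and a listed predictor $\phi$ for each block. Thus $\log|\mathcal Q|\le CT\log N$. The proposal plays the grid level in its order periods and $\underline H$ otherwise. Within a block, it generates order periods as follows.

- In the first block, the first order period is 1. In later blocks, it is uniform over the periods of the block and the option "none."
- After an order in period $j$, with probability $n/(n+1)$ the proposal *trusts* $\phi$. It next orders at the first $t>j$ in the block with $\phi_{(j,t)}(d[j,t-1])=1$, if there is one.
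- Otherwise, the next order period is uniform over the later periods of the block and the option "none."

**The probability of the target.** Let $q$ use the levels $\hat S^t$ and the predictors that Lemma 3 selects for the parameters of $\pi$. Call an order period $j$ of $\pi$ *bad* if trusting $\phi$ after $j$ gives the wrong next order in the block, counting "none" as an answer.

A bad $j$ has a mispredicted edge $(j,t)$, where $t$ lies after $j$ and no later than the next order of $\pi$. These ranges of $t$ are disjoint for different $j$, so the edges form a matching. By Lemma 3, the number $\nu_{\mathcal B}$ of bad periods satisfies
$$\mathbb E\,\nu_{\mathcal B}\le\frac{6|\mathcal B|\log_2(2n)}{n}.$$

The proposal produces $a(\xi)$ if it starts every block correctly, trusts $\phi$ after every good order, and guesses correctly after every bad one. There are at most $T/n$ random starts, each correct with probability at least $1/(n+1)$. Each bad period is handled correctly with probability at least $(n+1)^{-2}$. Each act of trust has probability $n/(n+1)\ge e^{-1/n}$. Therefore
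$$\mathbb E\log\frac1{q(a(\xi)\mid\xi)}\le\frac Tn\log(n+1)+\frac Tn+2\log(n+1)\sum_{\mathcal B}\mathbb E\,\nu_{\mathcal B}\le\frac{CT\log^2N}{N}.$$

Apply Proposition 2 with the next $n$ trajectories. By (EC.3) and Proposition 1,
$$\mathbb ER(\hat\pi)-R(\pi)\le\frac Bn+\frac{CB\log^2N}{\eta N}+\eta B(L+\tau+1).$$
Choose $\eta=\log N/\sqrt{N(L+\tau)}$. ∎

### EC.4 Proof of Corollary 2

The order periods of a stationary policy depend only on $\Delta=S-s\in(0,W]$. Let $u(\xi)$ be the smallest number that is at least $\Delta$ among $W$ and the sums $d[j,t]$. Every gap in $[\Delta,u(\xi)]$ gives the same order periods on $\xi$.

Let $n=\lfloor N/2\rfloor$ and $\hat\Delta=\min_{i\le n}u(\xi_i)$. By exchangeability, a fresh trajectory has $u(\xi)<\hat\Delta$ with probability at most $1/(n+1)$.

Consider deterministic proposals indexed by a gap and a level. Each plays its level in period 1 and whenever demand since its last such period reaches the gap. Otherwise it plays $\underline H$. Let the gap range over $W$ and the sums in the first $n$ trajectories, and the level over a grid of spacing $W/(NT)$. Then $\log|\mathcal Q|\le C\log(NT)$.

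By the argument for (EC.3), the proposal with gap $\hat\Delta$ and level $S$ rounded up has expected risk at most $R(\pi)+W/(NT)+B/(n+1)$. Apply Proposition 2 with the next $n$ trajectories, taking $a(\xi)$ to be this proposal's own actions, and optimize $\eta$. ∎

### EC.5 Proof of Theorem 3

Both lower bounds use two standard facts. First, the Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Second, let $\sigma$ be a uniform sign and let the data have law $P_\sigma$. If a possibly randomized statistic $y$ takes values in an interval of length $\Lambda$, Pinsker's inequality gives
$$|\mathbb E\,\sigma y|\le\frac\Lambda2\sqrt{\mathrm{KL}(P_+\|P_-)/2}.\tag{EC.4}$$

**The distributions.** Let $x_1,\dots,x_V$ be the shattered contexts, with witnesses $\omega_k$. Put
$$\epsilon=\tfrac14\min\big\{1,\gamma\sqrt{\tau V/N}\big\},\qquad g_t=(\tau-2)\big(1-(1-1/\tau)^{T+1-t}\big),\qquad\bar p_t=\frac1{2+g_{t+1}}.$$
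Let $\sigma_{t,k}$ be independent uniform signs for $t\le T/2$, and zero for later $t$.

Demands lie in $\{0,2\}$. Call period $t$ *active* if $t=1$ or $d^{t-1}=2$, and *idle* otherwise.

- In an idle period, the context is $x_0$, and $d^t=2$ with probability $1/\tau$.
- In an active period, the context is a uniformly random $x_k$, and $d^t=0$ with probability $(1+\epsilon\sigma_{t,k})\bar p_t$.

Since $\bar p_t\le1/2$, demand always equals $W=2$ with conditional probability at least $1/\tau$. So $\tau(\mathcal D)\le\tau$.

For $t\le T/2$ we have $T-t\ge\tau$. Hence $g_{t+1}\ge(\tau-2)/2$ and $\bar p_t\le2/\tau$. Let $\beta_t$ be the probability that period $t$ is active, averaged over the signs. Then $\beta_1=1$ and
$$\beta_{t+1}\ge\beta_t(1-3/\tau)+(1-\beta_t)/\tau.$$
By induction, $\beta_t\ge1/4$ for $t\le T/2$.

**Cost accounting.** We charge costs when stock is acquired, as in Levi, Pál, Roundy and Shmoys (2007). For any policy, let $y^t=(Y^t)^+\in[0,1]$. Its loss satisfies
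$$|Y^t-d^t|\ge d^t+y^t(1-d^t),$$
with equality if $Y^t\ge0$. Put $u^t=y^t$ in active periods and $u^t=y^t-y^{t-1}\ge0$ in idle periods. Then
$$\sum_ty^t(1-d^t)=\sum_ju^j\psi^j,\qquad\psi^j=\sum_{t\ge j}\mathbb I\{d[j,t-1]=0\}\,(1-d^t).$$

Condition on the signs and on everything known at the start of period $j$. If $j$ is idle, $\psi^j$ has mean $g_j\ge0$, because $g_{T+1}=0$ and
$$g_j=-1/\tau+(1-1/\tau)(1+g_{j+1}).$$
If $j$ is active with context $x_k$, its mean is
$$(1+\epsilon\sigma_{j,k})\,\bar p_j\,(2+g_{j+1})-1=\epsilon\sigma_{j,k}.$$
Therefore
$$TR(\pi)\ge\sum_t\mathbb E\,d^t+\epsilon\sum_{t\le T/2}\sum_{k=1}^V\mathbb E\big[\mathbb I\{x^t=x_k\}\,\sigma_{t,k}\,y^t\big].\tag{EC.5}$$
Equality holds if $Y^t\ge0$ always and the policy never orders when idle.

**The benchmark.** In every period choose a rule with $f^t(x_0)=0$. For $t\le T/2$, also require $\sigma_{t,k}(f^t(x_k)-\omega_k)\le-\gamma$ for all $k$.

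In active periods $I^t\le-1$, so $y^t=f^t(x^t)$, and (EC.5) is an equality. The context $x^t$ is independent of $\sigma_{t,k}$. Averaged over the signs, the last term of (EC.5) is thus at most $-\epsilon\gamma\sum_{t\le T/2}\beta_t$.

**The learner.** Fix all signs except $\sigma_{t,k}$. Also fix the test trajectory up to the start of period $t$, whose law does not depend on $\sigma_{t,k}$. By the chain rule, the two laws of the training data have divergence at most
$$\frac NV\,\mathrm{kl}\big((1+\epsilon)\bar p_t,(1-\epsilon)\bar p_t\big)\le\frac{16N\epsilon^2\bar p_t}{V}\le\frac{32N\epsilon^2}{\tau V}\le2\gamma^2.$$
By (EC.4), the conditional mean of $\sigma_{t,k}y^t$ is at least $-\gamma/2$. So for the learner, the last term of (EC.5) averages at least $-\frac{\epsilon\gamma}2\sum_{t\le T/2}\beta_t$.

The average EE is therefore at least
$$\frac{\epsilon\gamma}{2T}\sum_{t\le T/2}\beta_t\ge\frac{\epsilon\gamma}{24}.$$
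Some choice of signs attains this value.

When $V=1$, the context is a function of the previous demand and carries no further information. The benchmark with levels in $\{0,1\}$, for which $\gamma=1/2$, is then the policy with $s^t=-1$ and $S^t=f^t(x_1)$. ∎

### EC.6 Proof of Theorem 4

**The distributions.** Write $T=4M$ and $\epsilon=\frac14\min\{1,\sqrt{M/N}\}$. Draw independent uniform signs $\sigma_1,\dots,\sigma_M$. A trajectory has a uniform type $k\in\{1,\dots,M\}$. It also has a pattern, which is $\pm$ with probability $(1\pm\epsilon\sigma_k)/2$.

In periods $1,\dots,2M$, demand is 3, except that $d^{2k-1}=4$. Afterwards, pattern $+$ has demand 3 in odd periods and 4 in even periods. Pattern $-$ has the reverse.

**The cost of any policy.** Say that a policy *skips* a period if it does not order. Every $(s^t,S^t)$ policy orders in period 1. It never skips twice in a row, since two demands total more than $H$.

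An order in period $t$ followed by a skip costs
$$4+|S^t-d^t|+|S^t-d^t-d^{t+1}|\ge4+d^{t+1}$$
over the two periods, with equality if $S^t=5$. Any other order period costs at least 4, and at most 6 if $S^t=5$. Call a skip *cheap* if demand in that period is 3. The total loss is then at least $4T$ minus the number of cheap skips.

The first half contains at most $M$ cheap skips. Fix a type $k$, and let $n_k^\pm$ count the cheap skips in the second half under each pattern. We claim that
$$n_k^++n_k^-\le M.\tag{EC.6}$$

In each period $t>2M$, exactly one pattern has demand 3. Call $t$ *good* if the policy skips $t$ under that pattern. It suffices to show that no two consecutive periods are good.

Suppose that $t$ and $t+1$ are good, with $t$ minimal. Let $P$ be the pattern with $d^t=3$, and $P'$ the other. Under $P$ the policy skips $t$. Under $P'$ it skips $t+1$, so it orders in period $t$. The two positions agree at the start of period $2M+1$, so $t>2M+1$.

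Under $P$, the policy ordered in period $t-1$ and saw demand 4. Under $P'$, demand in period $t-1$ was 3, and by minimality of $t$ the policy ordered then too. The positions in period $t$ are thus $S^{t-1}-4$ under $P$ and $S^{t-1}-3$ under $P'$. The policy orders at the higher position but not at the lower one, which is impossible. This proves (EC.6).

**The learner.** For the returned policy,
$$TR(\hat\pi)\ge4T-M-\frac1M\sum_k\Big(\frac{n_k^++n_k^-}2+\epsilon\sigma_k\,\frac{n_k^+-n_k^-}2\Big).$$
With the other signs fixed, flipping $\sigma_k$ changes the law of the data by divergence at most $16N\epsilon^2/(3M)\le1/3$. The statistic $(n_k^+-n_k^-)/2$ lies in an interval of length $M$. By (EC.4) and (EC.6), averaging over signs and data gives
$$T\,\mathbb ER(\hat\pi)\ge4T-\tfrac32M-\tfrac14\epsilon M.$$

**The benchmark.** Set $S^t=5$ and $s^t=0$ for all $t$, except that $s^{2k}=1$ when $\sigma_k=+1$. A raised reorder point $s^{2k}$ affects only type $k$, because no other type can have position 1 in period $2k$.

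If $\sigma_k=-1$, type $k$ orders in all odd periods and skips all even ones. If $\sigma_k=+1$, it orders in odd periods up to $2k-1$ and in even periods from $2k$ on.

In both cases there are at least $M-1$ cheap skips in the first half, and at most two orders are not followed by a skip. There are $M$ further cheap skips when the pattern equals $\sigma_k$, which has probability $(1+\epsilon)/2$. Hence this policy satisfies
$$TR(\pi)\le4T-\tfrac32M-\tfrac12\epsilon M+5.$$

The average EE is therefore at least $\epsilon/16-5/T$. Since $\epsilon\ge\frac18\min\{1,\sqrt{T/N}\}$, some choice of signs gives the stated bound. ∎
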